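# Minimax Optimality of Soft $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

$Q$-learning wastes samples. With effective horizon $H$, it needs about $H^4/\epsilon^2$ samples per state-action pair to estimate its values to accuracy $\epsilon$, although $H^3/\epsilon^2$ are enough. The excess comes from the maximum in its backup, and "soft" (entropy-regularized) backups have long been proposed as a remedy. We show that the remedy works whenever $\epsilon$ is at most the temperature $\tau$. Up to logarithms, the last iterate of unmodified soft $Q$-learning estimates the regularized values from $H^3/\epsilon^2$ samples per pair, and its Boltzmann policy is $\epsilon$-optimal after only $H^3/(\tau\epsilon)$. No algorithm can improve either rate.

The condition $\epsilon\le\tau$ marks a real threshold. With a constant step size, the worst-case loss of the policy falls from order $\tau H$ to order $\tau$ within a polylogarithmic factor of $H^3/\tau^2$ samples. For $\epsilon>\tau$ we give a multilevel backup that restores the optimal rate with nearly linear memory. It also applies at $\tau=0$, where it is a minimax-optimal model-free method for the whole range of accuracies.

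## 1 Introduction

$Q$-learning and soft $Q$-learning differ in one operation: the first backs up the maximum of the next $Q$-values, and the second backs up their log-mean-exp. When the $Q$-values are noisy, the maximum is biased upward in proportion to the noise. Li et al. (2024) proved that, under the standard step sizes, this bias costs $Q$-learning a factor of $H=1/(1-\gamma)$ over the minimax rate of Azar et al. (2013). Fox et al. (2016) proposed soft backups to reduce the bias and proved asymptotic convergence. The general theory of contractive stochastic approximation gives $H^5/\epsilon^2$ samples per pair for the values (Chen et al., 2020). To our knowledge, it has been open whether soft $Q$-learning is statistically optimal, and also what the optimal horizon dependence is for learning a regularized policy.

We answer both questions for temperatures $\tau\le1$. The table gives the worst-case number of samples per pair needed for an $\epsilon$-optimal policy. Each entry is an upper and a lower bound up to logarithms, for large $H$ and for $\epsilon$ below a small constant times $H$.

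| | $\epsilon\le\tau$ | $\tau\le\epsilon<\tau H/20$ |
|---|---|---|
| Best algorithm | $H^3/(\tau\epsilon)$ | $H^3/\epsilon^2$ |
| Soft $Q$-learning from $Q_0=0$, best constant step size | $H^3/(\tau\epsilon)$ | $H^3/\tau^2$ |

Section 2 treats a bandit, where both the bias of the backup and the loss of the policy are controlled by the variance of the error across actions. Section 3 fixes notation. Section 4 shows that these variances can be summed along a trajectory without losing a factor of $H$, which gives the main result. Section 5 proves the lower bounds, and Section 6 gives the multilevel method.

Throughout, "optimal" refers to the regularized objective, which is the ordinary one when $\tau=0$. The letters $C$ and $c$ denote large and small universal constants.

## 2 Bandit Setting

Take a finite set of actions with mean rewards $q^*$, a reference policy $\bar\pi$ with full support, and a temperature $\tau>0$. Write $\pi q=\sum_a\pi(a)q(a)$. The goal is to maximize $\pi q^*-\tau\,\mathrm{KL}(\pi\|\bar\pi)$. Each vector $q$ has a soft value and a Boltzmann policy,
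$$v_q=\tau\log\big(\bar\pi\, e^{q/\tau}\big),\qquad \pi_q(a)=\bar\pi(a)\,e^{(q(a)-v_q)/\tau}.$$
Thus $q=v_q+\tau\log(\pi_q/\bar\pi)$. Averaging this under any policy $\pi$ gives a known identity (Schulman et al., 2017, Section 2):
$$v_q=\pi q-\tau\,\mathrm{KL}(\pi\|\bar\pi)+\tau\,\mathrm{KL}(\pi\|\pi_q).\tag{1}$$
So the optimal policy is $\pi^*=\pi_{q^*}$, and a policy $\pi$ loses exactly $\tau\,\mathrm{KL}(\pi\|\pi^*)$.

Now let $q=q^*+E$ be an estimate. Applying (1) with $\pi=\pi^*$ to both $q$ and $q^*$, we get
$$v_q-v_{q^*}=\underbrace{\pi^*E}_{\text{linear in the error}}+\underbrace{\tau\,\mathrm{KL}(\pi^*\|\pi_q)}_{\text{upward bias}}.\tag{2}$$
The bias of the value and the loss of the policy are therefore the two directions of one divergence.

Let's bound both when $\|E\|\le\tau/2$, where $\|\cdot\|$ always denotes the maximum norm. Write $\mathrm{Var}_*$ for variance under $\pi^*$. Put $y=(E-\pi^*E)/\tau$, so that $|y|\le1$, $\pi^*y=0$, and $\pi_q(a)/\pi^*(a)=e^{y(a)}/\pi^*e^y$. Since $e^y\le1+y+y^2$,
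$$\tau\,\mathrm{KL}(\pi^*\|\pi_q)=\tau\log\pi^*e^y\le\mathrm{Var}_*(E)/\tau.\tag{3}$$
Since $\pi^*e^y\ge1$ and the exponential is $e$-Lipschitz on $[-1,1]$,
$$\mathrm{KL}(\pi_q\|\pi^*)\le\chi^2(\pi_q\|\pi^*)=\frac{\mathrm{Var}_*(e^y)}{(\pi^*e^y)^2}\le\frac{8\,\mathrm{Var}_*(E)}{\tau^2}.\tag{4}$$
With $T$ bounded samples per action, the error is about $T^{-1/2}$. Once this is below $\tau$, the bias and the loss are at most about $1/(\tau T)$.

In an MDP, both quantities are incurred at each of about $H$ steps, and the bias feeds back into the error. Bounding each variance by $\|E\|^2$ would lose a factor of $H$ in the rate, and would control the feedback only when $\|E\|\lesssim\tau/H$. The main calculation avoids both losses.

## 3 Entropy-Regularized MDPs

### 3.1 Value Functions

Consider a finite MDP with $D$ state-action pairs $x=(s,a)$, known rewards $r(x)\in[0,1]$, unknown transitions $P$, and discount $\gamma\in[1/2,1)$. We write $(Pv)(x)$ and $\mathrm{Var}_P(v)(x)$ for the mean and variance of $v$ at the next state. We write $(\pi f)(s)$ for the mean of $f(s,\cdot)$ under $\pi(\cdot\,|\,s)$.

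Applying Section 2 at each state defines $V_Q$ and $\pi_Q$ for any table $Q$. The map $Q\mapsto V_Q$ is monotone and commutes with adding constants, so it is 1-Lipschitz. When $\tau=0$, $V_Q$ is the maximum and $\pi_Q$ is a greedy policy.

The value of a policy and the optimal values are defined by
$$V^\pi=\pi(r+\gamma PV^\pi)-\tau\,\mathrm{KL}(\pi\|\bar\pi),\qquad Q^*=r+\gamma PV^*,\qquad V^*=V_{Q^*}.$$
Both $Q^*$ and $V^*$ take values in $[0,H]$. Let $\pi^*=\pi_{Q^*}$. For $\tau>0$, (1) shows that the loss $\ell=V^*-V^\pi$ satisfies
$$\ell=\tau\,\mathrm{KL}(\pi\|\pi^*)+\gamma\pi P\ell\tag{5}$$
(see also Mei et al., 2020). We call $\pi$ *$\epsilon$-optimal* if $\|\ell\|\le\epsilon$.

### 3.2 Soft $Q$-Learning

Start from any table $Q_0$ with entries in $[0,H]$. In round $t$, draw an independent next state $s_t'(x)\sim P(\cdot\,|\,x)$ for every pair, and set
$$Q_t(x)=(1-\alpha_t)Q_{t-1}(x)+\alpha_t\big(r(x)+\gamma V_{Q_{t-1}}(s'_t(x))\big).$$
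The step sizes $\alpha_t\in[0,1]$ are deterministic, and the iterates stay in $[0,H]$. After $T$ rounds the algorithm returns $Q_T$ and $\pi_{Q_T}$.

### 3.3 Concentration Inequalities

We use two published bounds.

1. (Freedman, 1975.) Suppose a martingale starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$. With probability at least $1-2e^{-L}$, its final absolute value is at most $\sqrt{2vL}+bL$.
2. (Maurer and Pontil, 2009, Theorems 4 and 10.) Take $M\ge2$ independent copies of a variable with standard deviation $\sigma$ and values in an interval of length $\rho$. Let $\hat\sigma^2$ be the unbiased sample variance. With probability at least $1-5e^{-L}$, we have $\hat\sigma\le\sigma+\rho\sqrt{2L/(M-1)}$, and the error of the sample mean is at most
$$\hat\sigma\sqrt{2L/M}+\frac{7\rho L}{3(M-1)}.\tag{6}$$

## 4 Soft $Q$-Learning Attains the Minimax Rate

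This section proves the following bound on the last iterate.

**Theorem 1.** *Let $0<\tau\le1$, $\delta\in(0,1)$ and $L=\log(8DHT/\delta)$. Suppose that for some $t_0$, the step sizes in rounds $t_0<t\le T$ are at most $\alpha$ and sum to at least $HL$. Put $\eta=22\,\alpha H^2L$, and suppose $\eta L\le\tau^2/640$. Then with probability at least $1-\delta$,*
$$\|Q_T-Q^*\|\le3\sqrt\eta,\qquad\|V^*-V^{\pi_{Q_T}}\|\le160\,\eta/\tau.$$

Once $T\ge CH^3L^3/\tau^2$, the hypotheses hold for the constant step size $HL/T$. They also hold for the rescaled linear step size $\min\{1,3HL/t\}$, with $t_0=\lfloor T/2\rfloor$. In both cases
$$\|Q_T-Q^*\|\le CL\sqrt{\frac{H^3}{T}},\qquad\|V^*-V^{\pi_{Q_T}}\|\le\frac{CL^2H^3}{\tau T}.$$
Hence, for every $\epsilon\le\tau$, the values need $CL^3H^3/\epsilon^2$ rounds and the policy needs $CL^3H^3/(\tau\epsilon)$. The bounds do not depend on $\bar\pi$ or on action gaps.

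### 4.1 Summing Action Variances Along a Trajectory

Let $\Gamma=\gamma P\pi^*$, a matrix indexed by pairs. For nonnegative functions $v$ of states and $h$ of pairs, define their largest discounted totals under $\pi^*$:
$$N(v)=\Big\|\sum_{k\ge0}(\gamma\pi^*P)^kv\Big\|,\qquad N(h)=\Big\|\sum_{j\ge0}\Gamma^jh\Big\|.$$
Note that $N(1)=H$ and $N(\gamma Pv)\le N(v)$.

The effect of the action in $x=(s,a)$ on the chance of being at the pair $y$ after $j$ steps is
$$\Delta_j(x,y)=\Gamma^j(x,y)-\sum_{a'}\pi^*(a'|s)\,\Gamma^j((s,a'),y).$$
We measure this effect in two ways, one suited to independent noise and one to bias:
$$\Phi_h(s)=\mathbb E_{a\sim\pi^*}\sum_{j,y}\Delta_j(x,y)^2h(y),\qquad\Psi_h(s)=\mathbb E_{a\sim\pi^*}\Big(\sum_{j,y}|\Delta_j(x,y)|\,h(y)\Big)^2.$$

**Lemma 2.** *For every $h\ge0$, we have $N(\Phi_h)\le N(h)$ and $N(\Psi_h)\le8L\,N(h)^2$.*

*Proof.* Run $\pi^*$ from a fixed state, and kill the trajectory with probability $1-\gamma$ after each action. All functions are zero after the killing, so discounted totals become expected sums over the pairs $x_k=(s_k,a_k)$.

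Reveal $s_0,a_0,s_1,a_1,\dots$ one symbol at a time. For each $(i,y)$, the conditional probability of $\{x_i=y\}$ is a martingale. It starts at $\mu_{iy}=\Pr(x_i=y)$ and ends at 0 or 1. Let $q$ and $p$ be its values just before and just after $a_k$ is revealed. If the trajectory is alive at step $k$ and $i\ge k$, then $p-q=\Delta_{i-k}(x_k,y)$.

Martingale increments are orthogonal, so
$$\mathbb E\sum_k\Phi_h(s_k)\le\sum_{i,y}h(y)\mu_{iy}\le N(h).$$

For the second bound, fix $k$ and sum over $i\ge k$ and $y$. Both $\sum hp$ and $\sum hq$ are at most $N(h)$. By Cauchy–Schwarz, and then Taylor's theorem for $p\log p$,
$$\Big(\sum h\,|p-q|\Big)^2\le2N(h)\sum h\,\frac{(p-q)^2}{p+q}\le4N(h)\sum h\Big(p\log\frac pq-p+q\Big).$$
The last bracket is nonnegative and has expectation $\mathbb E[p\log p-q\log q]$. Over all reveals, these expectations telescope to $\mu_{iy}\log(1/\mu_{iy})$. Therefore
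$$\mathbb E\sum_k\Psi_h(s_k)\le4N(h)\sum_{i,y}h(y)\,\mu_{iy}\log(1/\mu_{iy}).$$

To bound the last sum, use $\mu\log(1/\mu)\le\mu\log(1/\theta)+\theta$ with $\theta=1/(D(i+1)^2)$. The $\theta$ terms contribute at most $2\|h\|\le2N(h)$. For the other terms, use $\log(i+1)\le\log H+(i+1)/H$ and
$$\sum_i(i+1)\,\mathbb E\,h(x_i)=\sum_k\mathbb E\sum_{i\ge k}h(x_i)\le\sum_k\gamma^kN(h)=HN(h).$$
The sum is thus at most $(\log(DH^2)+4)N(h)\le2LN(h)$. ∎

### 4.2 From Action Variances to Policy Loss

The quantity $N$ follows trajectories of $\pi^*$, whereas (5) follows trajectories of the learned policy. The next lemma passes from one to the other.

**Lemma 3.** *Let $w(s)=\chi^2(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s))$. If $N(w)\le1/8$, then $\|V^*-V^\pi\|\le2\tau N(w)$.*

*Proof.* Put $f=\gamma P\ell$ and rewrite (5) as
$$\ell=\pi^*f+d,\qquad d=\tau\,\mathrm{KL}(\pi\|\pi^*)+(\pi-\pi^*)f.$$
Then $\|\ell\|\le\Lambda$, where $\Lambda=N(|d|)$. Since $f^2\le\gamma P\ell^2$,
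$$\mathrm{Var}_*(f)=\pi^*f^2-(\ell-d)^2\le\underbrace{\gamma\pi^*P\ell^2-\ell^2}_{\text{discounted total }-\ell^2}+2\Lambda|d|.$$
So $N(\mathrm{Var}_*f)\le2\Lambda^2$. We also have $|d|\le\tau w+\sqrt{w\,\mathrm{Var}_*(f)}$. Cauchy–Schwarz along the trajectory now gives
$$\Lambda\le\tau N(w)+\Lambda\sqrt{2N(w)}\le\tau N(w)+\Lambda/2.\qquad∎$$

### 4.3 The Main Calculation

We now prove Theorem 1. Its hypotheses imply $\alpha\ge H/T$ and $\alpha HL\le1$.

**Removing the initial error.** Start a second run from $Q^*$ at time $t_0$, using the same samples. Each round shrinks the distance between the two runs by a factor $1-\alpha_t/H$. Their final distance $\omega$ is therefore at most $He^{-L}\le H/T$, so
$$H\omega^2\le\alpha H^2\le\eta.\tag{7}$$
Until the last step of the proof we study the second run, and we count time from $t_0$.

**Separating noise from bias.** Let $E_t=Q_t-Q^*$, so that $E_0=0$. Let $\kappa_t=\tau\,\mathrm{KL}(\pi^*\|\pi_{Q_t})$. By (2),
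$$E_t=\big((1-\alpha_t)I+\alpha_t\Gamma\big)E_{t-1}+\alpha_t(\xi_t+\gamma P\kappa_{t-1}),$$
where $\xi_t(x)=\gamma V_{Q_{t-1}}(s_t'(x))-\gamma PV_{Q_{t-1}}(x)$.

To solve this recursion, toss independent coins with head probabilities $\alpha_1,\dots,\alpha_t$. Let $p_t(j,u)$ be the probability that coin $u$ is the $(j+1)$st head when the coins are read backward from $t$. Expanding the matrix products gives
$$E_t=\sum_{j,u}p_t(j,u)\,\Gamma^j(\xi_u+\gamma P\kappa_{u-1}),\qquad\sum_jp_t(j,u)\le\alpha,\quad\sum_up_t(j,u)\le1.\tag{8}$$

**The noise.** Let $\sigma^2=\gamma^2\mathrm{Var}_P(V^*)$. By (1), $0\le V^*\le\pi^*Q^*$. Hence
$$\sigma^2=\gamma^2P(V^*)^2-(Q^*-r)^2\le\Gamma(Q^*)^2-(Q^*)^2+2H,$$
and so $N(\sigma^2)\le2H^2$. The function $h=2\sigma^2+2$ then has $N(h)\le5H^2$.

Let $\tilde\xi_u=\xi_u\mathbf 1\{\|E_{u-1}\|\le1\}$. Given the past, its entries are independent, centered and bounded by $H$, and their variances are at most $h$. Define
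$$Z_t=\sum_{j,u}p_t(j,u)\,\Gamma^j\tilde\xi_u.$$
Both $Z_t(x)$ and $Z_t(x)-\pi^*Z_t(s)$ are linear combinations of the variables $\tilde\xi_u(y)$. The coefficients are deterministic and at most $\alpha$ in absolute value. By (8) and Cauchy–Schwarz, the total conditional variances are at most
$$\alpha N(h)\qquad\text{and}\qquad\alpha\sum_{j,y}\Delta_j(x,y)^2h(y),$$
respectively. Apply Freedman's inequality to these at most $2DT$ sums. With probability at least $1-\delta$, for all $t$,
$$\|Z_t\|\le\sqrt{10\alpha H^2L}+\alpha HL\le\sqrt\eta,\qquad\mathrm{Var}_*(Z_t)\le z:=4\alpha L\,\Phi_h+2\alpha^2H^2L^2.$$
By Lemma 2, $N(z)\le20\alpha H^2L+2\alpha^2H^3L^2\le\eta$. The rest of the proof takes place on this event.

**The bias.** Let $v_t=\max_{u\le t}\mathrm{Var}_*(E_u)$, with the maximum taken separately at each state. We claim that for every $t$,
$$\|E_t\|\le2\sqrt\eta\qquad\text{and}\qquad N(v_t)\le4\eta.\tag{9}$$
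This holds at $t=0$. Suppose it holds at all times before $t$. Since $2\sqrt\eta\le\tau/2\le1$, we have $\tilde\xi_u=\xi_u$ for $u\le t$. For the same $u$, (3) gives
$$0\le\gamma P\kappa_{u-1}\le g:=\gamma Pv_{t-1}/\tau,\qquad N(g)\le4\eta/\tau.$$
By (8), the difference $B_u=E_u-Z_u$ therefore satisfies, for all $u\le t$,
$$\|B_u\|\le N(g)\le\sqrt\eta,\qquad\mathrm{Var}_*(B_u)\le\Psi_g.$$
The first inequality gives $\|E_t\|\le2\sqrt\eta$. The second gives $v_t\le2z+2\Psi_g$, because neither $z$ nor $\Psi_g$ depends on $u$. By Lemma 2,
$$N(v_t)\le\underbrace{2\eta}_{\text{noise}}+\underbrace{256\,L\eta^2/\tau^2}_{\text{feedback of the bias}}\le4\eta.$$
This proves (9).

**The policy.** Let $E$ be the final error of the original run. By (7) and (9),
$$\|E\|\le3\sqrt\eta\le\tau/2,\qquad N(\mathrm{Var}_*E)\le8\eta+2H\omega^2\le10\eta.$$
By (4), the returned policy has $N(w)\le80\eta/\tau^2\le1/8$. Lemma 3 bounds its loss by $160\eta/\tau$. ∎

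## 5 Lower Bounds

Theorem 1 leaves two questions:

1. Could another algorithm use fewer samples? (Section 5.1)
2. Is the initial requirement of about $H^3/\tau^2$ rounds an artifact of the proof? (Section 5.2)

All the examples have two actions per state and a uniform reference policy. Unless we say otherwise, the two actions at a state are identical.

Suppose the optimal $Q$-values at some state differ by at least $g$, and a policy gives the better action probability at most $1/2$. By (5), its loss at that state is at least
$$\tau\,\mathrm{KL}(\bar\pi\|\pi^*)\ge\tau\log\cosh\frac g{2\tau}\ge\min\Big\{\frac{g^2}{12\tau},\frac g6\Big\}.\tag{10}$$
When $\tau=0$, the loss is at least $g/2$.

### 5.1 Arbitrary Algorithms

**Theorem 4.** *Let $\tau\in[0,1]$, $0<\epsilon\le cH$ and $D\ge8$. Consider an algorithm that chooses adaptively which pairs to sample. Suppose it returns an $\epsilon$-optimal policy with probability at least $9/10$ on every MDP with at most $D$ pairs. Then on one of these MDPs, its expected number of samples is at least*
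$$\frac{c\,DH^3}{\epsilon\max\{\epsilon,\tau\}}.$$
*For estimating $Q^*$ to accuracy $\epsilon$, the corresponding bound is $cDH^3/\epsilon^2$.*

*Proof.* We adapt the construction of Azar et al. (2013). Let $g=7\sqrt{\epsilon\max\{\epsilon,\tau\}}$ and $\beta=25g/H^2$. If $c$ is small, then $\beta\le1/(2H)$. Put $p_\pm=\gamma\pm\beta$ and $f_\pm=1/(1-\gamma p_\pm)$.

There are two absorbing states, with rewards chosen so that their values are $0$ and $(f_++f_-)/2$. For each $i\le\lfloor D/4\rfloor-1$, there are two more states:

- State $u_i$ pays 1. It returns to itself with probability $p_i\in\{p_+,p_-\}$, and otherwise moves to the first absorbing state.
- State $o_i$ pays 0. One action leads to $u_i$ and the other to the second absorbing state.

Since $1-\gamma p_\pm\le5/(2H)$, the action gap at $o_i$ is $\gamma(f_+-f_-)/2\ge\beta H^2/25=g$. The bound (10) exceeds $\epsilon$, so an $\epsilon$-optimal policy reveals every $p_i$.

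Compare the MDP in which all $p_i=p_+$ with the one in which only $p_i$ is changed. Each sample at $u_i$ contributes at most $4\beta^2/(p_-(1-p_-))\le16\beta^2H$ to the KL divergence between the two transcripts. Other samples contribute nothing. Distinguishing the two MDPs with error probability $1/10$ requires divergence at least $0.8\log9>1$. So in the first MDP, each $u_i$ is sampled at least $1/(16\beta^2H)=H^3/(10^4g^2)$ times in expectation. Summing over $i$ proves the first claim.

For the second claim, take $g=2\epsilon$. An $\epsilon$-accurate table then reveals every $p_i$. ∎

### 5.2 Soft $Q$-Learning Before the Threshold

**Theorem 5.** *For each $H\ge160$ there is an MDP with at most $H+4$ states that has the following property. Let $0<\tau\le1$ and $T\le cH^3/(\tau\log H)^2$. Run soft $Q$-learning from $Q_0=0$ with any constant step size $\alpha\in(0,1]$. Then with probability at least $1/8$,*
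$$\|V^*-V^{\pi_{Q_T}}\|\ge\tau H/20.$$

*Proof.* The MDP has a *good* absorbing state with reward 1, a *bad* absorbing state with reward 0, and two decision states $o$ and $o'$.

**Small steps: $\alpha T\le H/e^2$.** At $o$, action 0 pays 1 and moves to the bad state. Action 1 starts a deterministic path that pays nothing for $n=\lceil H\rceil$ steps and then reaches the good state. Action 1 is better by $\gamma^nH-1\ge0.3H$.

The updates along these paths are deterministic and linear. Let $K\sim\mathrm{Binomial}(T,\alpha)$. The coin expansion used in (8) gives
$$Q_T(o,0)=\Pr(K\ge1),\qquad Q_T(o,1)=\sum_{j\ge n}\gamma^j\Pr(K>j).$$
Conditioning on the first head shows that $\Pr(K>n)\le\Pr(K\ge1)\Pr(K\ge n)$. Also $\Pr(K\ge n)\le(e\alpha T/n)^n\le e^{-H}$. Hence
$$Q_T(o,1)\le He^{-H}Q_T(o,0)\le Q_T(o,0).$$
By (10), the loss is at least $H/20$.

**Large steps: $\alpha T>H/e^2$.** At $o'$, both actions pay $1/2$. The action *stay* returns to $o'$. The action *gamble* moves to the good or the bad state with equal probabilities. Both have optimal value $H/2$, so $\pi^*$ is uniform.

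The estimated value of the good state is $2m_t$, where $m_t=\frac H2\big(1-(1-\alpha/H)^t\big)$. Let $X_t$ and $Y_t$ be the estimates for gamble and stay, each minus $m_t$. With independent fair signs $\zeta_t$,
$$X_t=(1-\alpha)X_{t-1}+\alpha\gamma m_{t-1}\zeta_t,\qquad Y_t\ge(1-\alpha)Y_{t-1}+\tfrac{\alpha\gamma}2(X_{t-1}+Y_{t-1}).$$
The inequality is Jensen's. Let $Y'_t$ solve it with equality, starting from zero. Then $Y_t\ge Y'_t$, and $W=Y'_T-X_T$ is a linear combination of the signs.

A unit added to $X$ at time $T-j$ adds $(1-\alpha)^j$ to $X_T$ and at most $j\alpha/2$ to $Y'_T$. For $0\le j\le1/(3\alpha)$, the difference between these is at least $1/2$. For the same $j$ we have $\alpha(T-j-1)\ge H/8$, and so $\gamma m_{T-j-1}\ge H/20$. There are at least $1/(3\alpha)$ such $j$, which gives
$$\mathbb EW^2\ge\alpha H^2/4800.$$

The variable $W$ is symmetric and satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. By the Paley–Zygmund inequality,
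$$\Pr\big(W\ge\sqrt\alpha\,H/210\big)\ge\tfrac12\cdot\tfrac13\cdot\big(\tfrac89\big)^2>\tfrac18.$$
If $c$ is small, our assumptions on $\alpha$ and $T$ give $\sqrt\alpha H/210\ge\tau\log H$. On this event the policy gambles with probability $p\le1/H$, so its KL divergence from uniform is at least $1/2$. By (5), its loss at $o'$ is at least
$$\frac{\tau/2}{1-\gamma(1-p)}\ge\frac{\tau H}4.\qquad∎$$

By Theorem 1, the loss is at most $\tau$ after $CL^3H^3/\tau^2$ rounds. The two theorems together give the sudden drop described in the abstract.

## 6 Multilevel Backups at Low Temperature

This section shows that Theorem 4 is also tight when $\epsilon>\tau$.

**Theorem 6.** *Let $\tau\ge0$, $0<\epsilon\le H$, $\delta\in(0,1)$ and $L=C\log(2DH^2/(\epsilon\delta))$. The method below returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $O(L^5DH^3/\epsilon^2)$ samples and arithmetic operations, and it stores $O(D\log H)$ numbers.*

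### 6.1 The Method

Suppose a function $w$ of states takes values in a known interval of length $\rho$. For each pair, draw $M$ fresh next states, add the width (6) to the sample mean of $w$, and multiply by $\gamma$. Call the resulting table $\mathrm{Est}_M(w)$. Except with probability $5De^{-L}$,
$$0\le\mathrm{Est}_M(w)-\gamma Pw\le C\Big(\sqrt{L\gamma^2\mathrm{Var}_P(w)/M}+\rho L/M\Big).\tag{11}$$

Set $n=\lceil3H\rceil$, $m=\lceil CL^3\rceil$, $M=\lceil CL^3H^3/\epsilon^2\rceil$ and $J=\lceil\log_2(4H^2/\epsilon)\rceil$. Initialize two tables, $Q=H$ and $G=r+\gamma H$. For stages $i=0,\dots,J-1$, do the following, writing $V_k=V_{Q_k}$.

1. Put $R=2^{-i}H$, $\lambda=R/H$, $Q_0=Q$ and $G_0=G$.
2. For $k=0,\dots,n-1$: if $k\ge1$, let $2^l$ be the largest power of two dividing $k$, and compute
$$G_k=G_{k-2^l}+\mathrm{Est}_{m2^l}(V_k-V_{k-2^l}),\qquad\text{with }\rho=2^l\lambda.$$
Then set $Q_{k+1}=\max\{Q_k-\lambda,\ \min\{Q_k,G_k\}\}$.
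3. Put $Q=Q_n$ and $G=\min\{Q_n,\ G_0+\mathrm{Est}_M(V_n-V_0)\}$, with $\rho=n\lambda\le4R$.

After the last stage, return $\pi_Q$.

Both $Q_k$ and $V_k$ decrease by between 0 and $\lambda$ per step, so the stated ranges are valid. Each stage uses at most $mn(1+\log_2n)+M$ samples per pair. Of the earlier tables $G_j$ and $V_j$, we need only those whose indices come from zeroing low bits of $k$. This proves the cost bounds.

By a union bound, (11) holds for every call with probability at least $1-\delta$. From now on we fix such an outcome.

### 6.2 Each Stage Halves the Error

Define the perturbed reward $\tilde r=G-\gamma PV_Q$, and let $\tilde Q$ be its optimal soft $Q$-function. We claim that at the start of each stage,
$$\tilde r\ge r,\qquad G\le Q,\qquad Q\le\tilde Q+R.\tag{12}$$
This holds initially. Fix a stage at which it holds.

By (11), $G_k=\tilde r+\gamma PV_k+b_k$ with $b_k\ge0$. Induction on $k$ gives $Q_k\ge\tilde r+\gamma PV_k$, because
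$$Q_{k+1}\ge\min\{Q_k,G_k\}\ge\tilde r+\gamma PV_k\ge\tilde r+\gamma PV_{k+1}.$$
It follows that $Q_k\ge\tilde Q$. It also follows that step 3 can only increase $\tilde r$, and hence $\tilde Q$. So (12) passes to the next stage once we show $Q_n\le\tilde Q+R/2$.

Write $E_k=Q_k-\tilde Q$ and $e_k=V_k-V_{\tilde Q}$. Both lie in $[0,R]$. Let $\pi_k=\pi_{Q_k}$ and
$$\kappa_k=V_{\tilde Q}-\pi_k\tilde Q+\tau\,\mathrm{KL}(\pi_k\|\bar\pi)\ge0.$$
From the preceding paragraph and (1), for all $j$ and $k$,
$$E_j-\gamma Pe_j\ge0,\qquad e_j-\pi_kE_j+\kappa_k\ge0.\tag{13}$$
The second inequality is an equality when $j=k$. The update rule gives
$$E_{k+1}\le\max\{E_k-\lambda,\ \gamma Pe_k+b_k\}.\tag{14}$$

**Unrolling the update.** Fix a pair $x_n$ and build a random path for $k=n-1,\dots,0$. If the first term in (14) attains the maximum at $x_{k+1}$, the path *waits*, and $x_k=x_{k+1}$. Otherwise it *moves*: it is killed with probability $1-\gamma$, and if it survives, $x_k$ is drawn using $P$ and then $\pi_k$. All functions are zero after the killing.

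For a sequence of functions $\phi_k$, let $\langle\phi_k\rangle$ be the expected sum of $\phi_k(x_{k+1})$ over the moves. Then $\langle1\rangle\le H$. Put $\Xi=\langle b_k\rangle$. By (14) and the equality case of (13),
$$E_n(x_n)+\langle\gamma P\kappa_k\rangle\le\Xi+\mathbb E\big[E_0(x_0)-\lambda\cdot\#\text{waits}\big]\le\Xi+R/4.\tag{15}$$
For the last step, note that the bracket is positive only if the path survives and waits fewer than $H$ times. It has then survived more than $2H$ moves, which has probability at most $\gamma^{2H}\le1/4$.

It remains to show $\Xi\le R/4$. We will use one telescoping bound. For nonnegative $\phi_k$,
$$\big|\langle\phi_k-\gamma P\pi_k\phi_k\rangle\big|\le\max_k\|\phi_k\|+\sum_{k\ge1}\|\phi_k-\phi_{k-1}\|.\tag{16}$$
This holds because the expression inside the absolute value equals $\mathbb E\sum_k(\phi_k(x_{k+1})-\phi_k(x_k))$.

**The variance at one level.** Fix $l$ with $2^l\le n$, and put $\rho=2^l\lambda\le4R$. Let $j$ and $j'$ be $k$ rounded down to multiples of $2^{l+1}$ and $2^l$, respectively. Define
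$$f_k=E_j-E_{j'},\qquad d_k=e_j-e_{j'},\qquad\sigma_{k,l}^2=\gamma^2\mathrm{Var}_P(d_k).$$
Both $f_k$ and $d_k$ lie in $[0,\rho]$. Combine the two nonnegative quantities in (13) into
$$S_k=(E_j-\gamma Pe_j)+\gamma P(e_j-\pi_kE_j+\kappa_k)=E_j-\gamma P\pi_kE_j+\gamma P\kappa_k,$$
and define $S'_k$ in the same way with $j'$. As $k$ varies, each of $E_j$ and $E_{j'}$ changes by at most $n\lambda\le4R$ in total. So (15) and (16) give
$$\langle S_k\rangle\le6R+\Xi,\qquad\langle S_k'\rangle\le6R+\Xi.$$

The absolute difference of two nonnegative numbers is at most their sum, so (13) implies
$$|f_k-\gamma Pd_k|+\gamma P|d_k-\pi_kf_k|\le S_k+S'_k.$$
Squaring is $2\rho$-Lipschitz on $[0,\rho]$, and $(\pi_kf_k)^2\le\pi_kf_k^2$. Therefore
$$\sigma_{k,l}^2\le\gamma Pd_k^2-(\gamma Pd_k)^2\le\gamma P\pi_kf_k^2-f_k^2+2\rho(S_k+S'_k).$$
Applying (16) to $f_k^2$, we get
$$\langle\sigma_{k,l}^2\rangle\le\rho^2+4\rho n\lambda+4\rho(6R+\Xi)\le44\cdot2^l\lambda\,(R+\Xi).\tag{17}$$
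This grows linearly in $2^l$, just as the number of samples at level $l$ does.

**Summing the levels.** The table $G_k-G_0$ contains one estimate for each level with $j\ne j'$. By (11),
$$b_k\le C\sum_l\Big(\sqrt{L\sigma_{k,l}^2/(m2^l)}+\lambda L/m\Big).$$
There are at most $L$ levels, and $H\lambda=R$. Cauchy–Schwarz and (17) give
$$\Xi\le C\Big(\sqrt{L^3R(R+\Xi)/m}+RL^2/m\Big)\le(R+\Xi)/5,$$
provided the constant in $m$ is large enough. Thus $\Xi\le R/4$, and (15) gives $E_n\le R/2$. This proves (12) for every stage, and also after the last one.

### 6.3 The Final Policy

Let $Q$ and $\tilde r$ now denote their final values. Then (12) holds with $R=2^{-J}H\le\epsilon/(4H)$, so
$$Q^*\le\tilde Q\le Q\le\tilde Q+R\le\tilde r+\gamma PV_Q+R.$$
Put $\pi=\pi_Q$, $\mathcal N=(I-\gamma\pi P)^{-1}$, $\kappa=\tau\,\mathrm{KL}(\pi\|\bar\pi)$ and $\Xi=\|\mathcal N\pi(\tilde r-r)\|$. Since $V_Q=\pi Q-\kappa$, we obtain
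$$V^*\le V_Q\le V^\pi+\Xi+\epsilon/4.\tag{18}$$
We know $V^*\ge0$ and $V^\pi\le H-\mathcal N\kappa$, so (18) also gives $\mathcal N\kappa\le2H+\Xi$.

Let $U$ be the function $V_0$ or $V_n$ of any stage, and put $w=H-U\in[0,H]$. Section 6.2 and (1) give $U\ge\gamma\pi PU-\kappa$. Equivalently, $w\le1+\kappa+\gamma\pi Pw$. Hence
$$\gamma^2\pi\mathrm{Var}_P(U)\le\gamma\pi Pw^2-(\gamma\pi Pw)^2\le\gamma\pi Pw^2-w^2+2H(1+\kappa).$$
Applying $\mathcal N$ gives $\gamma^2\mathcal N\pi\mathrm{Var}_P(U)\le2H(3H+\Xi)$.

In each of the $J\le L$ stages, $\tilde r$ increases by at most the error of $\mathrm{Est}_M(V_n-V_0)$. Also $\mathrm{Var}_P(V_n-V_0)\le2\mathrm{Var}_P(V_n)+2\mathrm{Var}_P(V_0)$. By (11) and Cauchy–Schwarz,
$$\Xi\le CL\Big(\sqrt{LH^2(H+\Xi)/M}+LH^2/M\Big)\le\frac\epsilon4\Big(1+\frac\Xi H\Big),$$
provided the constant in $M$ is large enough. Since $\epsilon\le H$, this gives $\Xi\le\epsilon/3$. By (18), $\pi$ is $\epsilon$-optimal. ∎

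## 7 Related Work

Three lines of work are closest to ours.

- **$Q$-learning.** Li et al. (2024) prove the $H^4/\epsilon^2$ rate for the values of hard $Q$-learning, and the $H^3/\epsilon^2$ rate when there is only one action. Chen et al. (2026) give a recent account. Known ways to remove the extra factor change the algorithm, through variance reduction (Wainwright, 2019) or through regularization toward the previous policy (Kozuno et al., 2022). Theorem 1 needs neither, but its target is the regularized solution. The stay action in Theorem 5 resembles the self-loop in the classical example of a poor greedy policy (Bertsekas and Tsitsiklis, 1996).

- **Fast rates from regularization.** Grill et al. (2019) use the smoothness of the soft backup for planning. Rates of order $1/(\tau\epsilon)$ appear in Zhao et al. (2024) for contextual bandits. They also appear in Tiapkin et al. (2023) for the harder problem of episodic exploration, with larger polynomial factors. Our contribution is the sharp horizon dependence, attained by the plain last iterate for all $\epsilon\le\tau$. The total-variance argument in our proofs comes from Azar et al. (2013). Bounding the variation of a martingale of probabilities by its entropy, as in Lemma 2, is an idea found in Neyman (2013). Cominetti et al. (2014) analyze averaged iterations through sums of Bernoulli variables.

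- **Model-free methods at $\tau=0$.** Sidford et al. (2018) attain the minimax rate for $\epsilon\le1$. Jin et al. (2024) use $\tilde O(D(H^3/\epsilon^2+H^2))$ samples, which is optimal for $\epsilon\le\sqrt H$. Li et al. (2020) cover all $\epsilon\le H$ by storing an empirical model. Theorem 6 removes the $H^2$ term without storing a model. It takes truncated updates from Jin et al. Its dyadic estimates resemble the binary counter of Dwork et al. (2010) and nested variance reduction (Zhou et al., 2018). The additional ingredient is (17), which is available because the iterates approach the solution from above.

## 8 Conclusion

For $0\le\tau\le1$ and $\epsilon\le cH$, learning an $\epsilon$-optimal policy in a regularized MDP with $D$ pairs takes
$$\tilde\Theta\left(\frac{DH^3}{\epsilon\max\{\epsilon,\tau\}}\right)$$
samples in the worst case. Soft $Q$-learning attains this rate when $\epsilon\le\tau$. With a constant step size, it misses the rate by $(\epsilon/\tau)^2$, up to logarithms, when $\tau\le\epsilon<\tau H/20$. Multilevel backups attain it for all $\epsilon\ge\tau$.

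Our lower bounds have two limits. Theorem 5 does not cover varying step sizes. Theorem 4 counts pairs and uses two actions per state, so it does not exclude a gain from uneven sampling when each state has many actions.
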